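\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\DReg}{\text{\normalfont D-Reg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

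\title{The Price of Switching: Tight Lower Bounds for\\ Newton Ensembles and Unbiased Random Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic regret compares an online learner with a moving comparator of path length $P_T$. \citet{wang2026a} reduce it to switching regret through unbiased random sequences. For exp-concave losses they obtain $\widetilde{\gO}(d^{2/3}T^{1/3}P_T^{2/3})$ from an ensemble of restarted Online Newton Step (ONS) experts. The minimax rate is now known to scale as $d^{1/3}$, so one may hope that a better analysis or a better ensemble closes the gap. We prove that neither does. Every ensemble of polynomially many ONS experts suffers $\widetilde{\Omega}(\min\{d^{2/3}T^{1/3}P_T^{2/3},\sqrt{TP_T}\})$ dynamic regret, and this rate is attained. The lower bound allows an \emph{arbitrary} meta-algorithm, data-dependent restarts and discounting, and every tuning from standard ONS to gradient descent. Such ensembles gain nothing from curvature until $T/P_T$ reaches about $d^4$, whereas an optimal learner gains from $d^2$ on. We also determine the exact efficiency of unbiased random sequences: at average variance $\varepsilon^2$, an expected $P_T/(2\varepsilon)$ switches suffice, and the constant $1/2$ is optimal.
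\end{abstract}

\section{Introduction}

In online convex optimization, a learner repeatedly selects a point $\vx_t$ in a convex set $\X\subseteq\R^d$ and is then charged $f_t(\vx_t)$ for a convex function $f_t$. In a changing environment, the usual benchmark is a sequence $\vu_1,\dots,\vu_T\in\X$. Following \citet{zinkevich2003}, the dynamic regret and the path length are
\[
\DReg_T(\vu_{1:T})=\sum_{t=1}^T\bigl[f_t(\vx_t)-f_t(\vu_t)\bigr],
\qquad
P_T=\sum_{t=2}^T\norm{\vu_t-\vu_{t-1}}_2 .
\]

The standard design for this problem is an ensemble. Several copies of a static algorithm run with different lifetimes or step sizes, and a meta-algorithm averages their iterates. \citet{wang2026a} give a short explanation of its success. Any comparator sequence is the mean of a random sequence with variance at most $\varepsilon^2$ and at most $P_T/\varepsilon$ expected switches. Hence a switching guarantee for smooth surrogate losses on an enlarged domain implies a dynamic one. With ONS experts, this gives $\widetilde{\gO}(d^{2/3}T^{1/3}P_T^{2/3})$ for exp-concave losses. Soon afterwards, \citet{li2026} showed that the minimax dependence on the dimension is $d^{1/3}$.

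These results do not locate the missing factor $d^{1/3}$. The reduction uses nothing about the ensemble except its switching regret, so the algorithm could be better than its analysis. Failing that, a richer pool of experts or a stronger meta-algorithm might suffice. In this paper, we rule out these possibilities and measure the slack in the reduction itself. Our contributions are the following.

\begin{itemize}
\item We prove an $\widetilde{\Omega}(\min\{d^{2/3}T^{1/3}P_T^{2/3},\sqrt{TP_T}\})$ lower bound for every ensemble of polynomially many Newton experts (Theorem~\ref{thm:main}). The meta-algorithm may choose any convex combination in every round, with unlimited computation.
\item The bound is tight up to logarithmic factors (Corollary~\ref{cor:rate}). In particular, $d^{2/3}$ is the true dimension dependence of the algorithm of \citet{wang2026a}.
\item We find the optimal trade-off between average variance and switches for unbiased random sequences, and with it the optimal constant of the reduction (Theorem~\ref{thm:sharp}).
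\end{itemize}

\section{Related Work}

\begin{table}[t]
\centering
\caption{Coefficient of $T^{1/3}P_T^{2/3}$ for exp-concave losses when $1\le P_T\le T/d^4$.}
\label{tab:compare}
\vspace{6pt}
\begin{tabular}{lll}
\toprule
\textbf{Reference} & \textbf{Coefficient} & \textbf{Scope}\\
\midrule
\citet{baby2022} & $\widetilde{\gO}(d^{10/3})$ & ensemble of restarted ONS\\
\citet{zhang2025} & $\widetilde{\gO}(d)$ & continuous fixed share\\
\citet{wang2026a,wang2026b} & $\widetilde{\gO}(d^{2/3})$ & reduction to switching or interval regret\\
\citet{li2026} & $\widetilde{\Theta}(d^{1/3})$ & minimax over all learners\\
\midrule
\textbf{This work} & $\widetilde{\Omega}(d^{2/3})$ & every Newton ensemble of polynomial width\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Dynamic regret minimization.}
For convex losses, \citet{zhang2018} attain the optimal $\gO(\sqrt{T(1+P_T)})$ bound with an ensemble of gradient descents. For exp-concave losses, \citet{baby2021} obtain the rate $T^{1/3}P_T^{2/3}$ by aggregating restarted copies of ONS \citep{hazan2007,hazan2009}. Table~\ref{tab:compare} lists the later improvements in $d$. For constant diameter, gradient bound and exp-concavity, and for $T\gtrsim d^2$, \citet{li2026} show that the minimax regret is
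\begin{equation}
\label{eq:minimax}
\widetilde{\Theta}\bigl(d+\min\{d^{1/3}T^{1/3}P_T^{2/3},\sqrt{TP_T},T\}\bigr).
\end{equation}

\noindent\textbf{Lower bounds for restricted learners.}
Building on \citet{donoho1998}, \citet{baby2019} show that linear forecasters, such as moving averages, miss the optimal rate. Data-dependent aggregation escapes their bound but is covered by ours. The closest negative result is due to \citet{wang2026b}. They use linear programming duality to exhibit decision sequences with optimal interval regret and suboptimal dynamic regret. Their obstruction comes from the boundary of the domain and disappears when the domain is enlarged. Ours concerns the dimension, survives the enlargement, and applies to actual algorithms.

\section{Limits of the Reduction}

We first fix the framework and the class of learners, and then state the two results.

\subsection{Preliminaries}

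We use the exp-concave framework of \citet{wang2026a} with radius, Lipschitz constant and exp-concavity all equal to $1$. Their choices then give $\beta=1/32$ and the enlarged domain $\Y=\{\vy:\norm{\vy}_2\le2\}$. In round $t$, an inner learner outputs $\vy_t\in\Y$, the Euclidean projection $\vx_t=\Pi_\X(\vy_t)$ is played, and the inner learner receives
\begin{equation}
\label{eq:surrogate}
\ell_t(\vy)=\inner{\vh_t}{\vy-\vy_t}+\frac{\beta}{2}\inner{\vh_t}{\vy-\vy_t}^2 .
\end{equation}
Here $\vh_t=\nabla f_t(\vx_t)$ if $\inner{\nabla f_t(\vx_t)}{\vy_t-\vx_t}\ge0$. Otherwise the component along $\vy_t-\vx_t$ is removed.

\begin{definition}
\label{def:expert}
A \emph{Newton expert} starts in some round $t_0$ with $\vw_{t_0}=\mathbf 0$, $B_{t_0-1}=0$, a regularizer $a_{t_0-1}\ge1$ and a constant $\kappa\in[0,\beta/2]$. In every round until it is discarded, it computes $\nabla_t=\nabla\ell_t(\vw_t)$, picks $\rho_t\in[0,1]$ and $a_t\in[1,a_{t-1}]$, and sets
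\[
B_t=\rho_tB_{t-1}+\kappa\nabla_t\nabla_t^\top,\qquad A_t=a_tI+B_t,\qquad
\vw_{t+1}=\argmin_{\vw\in\Y}\norm{\vw-(\vw_t-A_t^{-1}\nabla_t)}_{A_t}.
\]
\end{definition}

\begin{definition}
A \emph{Newton ensemble of width $N$} is a deterministic learner that has at most $N$ live Newton experts in each round and outputs a convex combination of their iterates. The starting and discarding times, the parameters and the weights may depend arbitrarily on everything observed so far, on $T$, and on the path-length budget.
\end{definition}

The tuning of \citet{hazan2007}, applied to \eqref{eq:surrogate}, has $\rho_t=1$, $\kappa\le\beta/2$ and $a_t=1/(16\kappa)\ge4$. Taking $\kappa=0$ gives projected gradient descent, $\rho_t<1$ gives discounting, and $\rho_t=0$ resets the matrix while keeping the iterate. \citet[Appendix~A.5]{wang2026a} use IRESET-ONS with initial matrix $64^2I$ and step size $8/\beta$. With its experts started at the origin, it is a Newton ensemble with $\kappa=\beta/8$, $a_t=16$, $\rho_t=1$ and $N=\gO(\log T)$.

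\subsection{A Lower Bound for Newton Ensembles}

\noindent\textbf{A single expert.}
We begin with an informal calculation. Consider a direction in which the squared gradient averages $v$ per round. An expert that remembers $M$ rounds has step size about $1/(a+vM)$ there. Take $m$ stationary directions with $v=1/m$. To keep the regret in these directions below $\varepsilon^2$ per round, the expert needs $a+M/m\gtrsim\varepsilon^{-2}$. This leaves two cases.
\begin{itemize}
\item If $M\gtrsim m/\varepsilon^2$, it misses an oscillation of amplitude $\varepsilon$ and period $m/\varepsilon^2$ in a direction with $v=1$.
\item If $a\gtrsim\varepsilon^{-2}$, it misses an oscillation of amplitude $m\varepsilon$ and period $m^2/\varepsilon^2$ in a direction with $v=m^{-2}$.
\end{itemize}
Either failure costs $\varepsilon^2$ per round, and both oscillations have speed $\varepsilon^3/m$. Equating this speed with $P_T/T$ gives regret $m^{2/3}T^{1/3}P_T^{2/3}$.

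\medskip\noindent\textbf{Technical contributions.}
An arbitrary meta-algorithm can cancel the errors of different experts, and in each round it can pick an expert that happens to be accurate. We prevent cancellation by keeping all experts in a common orthant of the stationary directions. For this we use alternating gradients, the classical hard instance for follow-the-leader. We prevent lucky choices by a covering step that exposes the step sizes of all $N$ experts at once, in $\gO(\log N)$ rounds. Finally, we write every iterate as a sum with monotone weights, which controls the nonlinear ONS dynamics without any independence assumption.

\begin{theorem}
\label{thm:main}
Let $1\le P\le T$, $k=\lceil4\ln(2N)\rceil$ and $m=\min\{d-2,\lfloor(T/P)^{1/4}\rfloor\}$, and suppose $m\ge64k$. Run the framework with any Newton ensemble of width $N$ on
\[
\X=[-\tfrac12,\tfrac12]^2\times\{\vz\in\R^{d-2}:\norm{\vz}_2\le\tfrac12\}.
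\]
Then there are $1$-Lipschitz, $1$-exp-concave losses and comparators in $\X$ with $P_T\le P$ such that
\[
\DReg_T(\vu_{1:T})\ \ge\ 2^{-45}\,k^{-3}\,m^{2/3}T^{1/3}P^{2/3}.
\]
\end{theorem}

We have not optimized the constant. For IRESET-ONS, $k=\gO(\log\log T)$.

\begin{corollary}
\label{cor:rate}
Let $N$ be at least the width of IRESET-ONS and at most polynomial in $T$. Under the conditions of Theorem~\ref{thm:main}, the smallest worst-case dynamic regret of a Newton ensemble of width $N$ is
\[
\widetilde{\Theta}\bigl(\min\{d^{2/3}T^{1/3}P^{2/3},\sqrt{TP}\}\bigr).
\]
\end{corollary}

\noindent\textbf{Remark.}
Compared with \eqref{eq:minimax}, ensembles lose a factor $d^{1/3}$ when $T/P\ge d^4$. When $d^2\ll T/P\le d^4$, they attain only the rate for general convex losses, although a faster rate is possible. For example, with $P=1$ and $d=T^{1/4}$, their regret is $\widetilde{\Theta}(T^{1/2})$ and the minimax regret is $\widetilde{\Theta}(T^{5/12})$.

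\medskip\noindent\textbf{Remark.}
The surrogate is not the cause of the gap. Appendix~\ref{app:direct} gives the same lower bound for ensembles that run directly on the original losses.

\subsection{The Optimal Unbiased Random Sequence}

Let $J(\vv_{1:T})$ be the number of rounds $t\ge2$ with $\vv_t\ne\vv_{t-1}$. Lemma~1 of \citet{wang2026a} gives an unbiased sequence with variance at most $\varepsilon^2$ in each round and $\E[J]\le P_T/\varepsilon$. Their reduction uses only the sum of the variances. In that form, the bound on the switches can be improved by a factor of exactly two.

\begin{theorem}
\label{thm:sharp}
\emph{(a)} For all $\vu_1,\dots,\vu_T\in\R^d$ and $\varepsilon>0$, there is a random sequence $\vV_{1:T}$ in $\R^d$ with
\[
\E[\vV_t]=\vu_t\ \text{ for all }t,\qquad \sum_{t=1}^T\E\norm{\vV_t-\vu_t}_2^2\le T\varepsilon^2,\qquad \E[J(\vV_{1:T})]\le\frac{P_T}{2\varepsilon}.
\]
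\emph{(b)} Let $\ell_1,\dots,\ell_T$ be $H$-smooth on $\R^d$, and suppose $\sum_t[\ell_t(\vy_t)-\ell_t(\vv_t)]\le C(1+J(\vv_{1:T}))$ for all $\vv_{1:T}$. Then, for all $\vu_{1:T}$,
\[
\sum_{t=1}^T[\ell_t(\vy_t)-\ell_t(\vu_t)]\le C+\frac32\Bigl(\frac{C^2HTP_T^2}{4}\Bigr)^{1/3}.
\]
\emph{(c)} Neither the constant $1/2$ in \emph{(a)} nor the constant $3/2$ in \emph{(b)} can be replaced by a smaller constant valid for all $d$ and $T$.
\end{theorem}

\noindent\textbf{Remark.}
Part (c) also limits any improvement of the original lemma, whose requirements are stronger. Part (a) does not keep $\vV_t$ in a fixed ball, which is why (b) is stated on $\R^d$.

\section{The Hard Instance}
\label{sec:instance}

We now describe the adversary for Theorem~\ref{thm:main}. It uses independent uniform signs $\xi_{l,n}$, and it inspects $\vy_t$ and the experts before choosing $f_t$. Since the ensemble is deterministic, fixing the signs yields a fixed loss sequence.

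\subsection{Parameters and Comparators}

Coordinates $1$ and $2$ drift. Coordinates $3,\dots,m+2$ are stationary, and we call them \emph{probes}. Any other coordinates are unused. Set
\begin{gather*}
\varepsilon=\frac18\Bigl(\frac{mP}{T}\Bigr)^{1/3}\le\frac1{8m},\qquad \gamma=\frac{2^{-6}}{\sqrt k},\qquad \nu=2^{-12}\varepsilon,\qquad W_*=\frac{2^{18}}{\varepsilon^2},\\
g_1=\frac12,\qquad g_2=\frac1{2m},\qquad L_1=\Bigl\lceil\frac{mW_*}{64k}\Bigr\rceil,\qquad L_2=\lceil m^2W_*\rceil .
\end{gather*}
The game has $K=\lfloor T/(2k)\rfloor$ episodes, each with at most $k+3\le2k$ rounds. In episode $n$, the comparator is $(\theta_{1,n},\theta_{2,n},0,\dots,0)$, where
\[
\theta_{l,n}=(-1)^{\lfloor(n-1)/L_l\rfloor}\,\varepsilon/g_l\in[-\tfrac14,\tfrac14].
\]
After the last episode, the losses are zero and the comparator stays fixed. Therefore
\[
P_T\le K\Bigl(\frac{4\varepsilon}{L_1}+\frac{4m\varepsilon}{L_2}\Bigr)\le\frac{T}{2k}\cdot\frac{4\varepsilon(64k+1)}{mW_*}\le\frac{T\varepsilon^3}{m}\le P.
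\]

\subsection{Losses}

Each round of an episode acts on one coordinate $i$, through a loss
\begin{equation}
\label{eq:loss}
f_t(\vx)=-\ln\bigl(1-q(x_i-z)\bigr),\qquad |q|\le\tfrac12,\quad |z|\le\tfrac12 .
\end{equation}
On $\X$, this loss is $1$-Lipschitz, and it is $1$-exp-concave because $\exp(-f_t)$ is affine. There are two kinds of moves. Each has a nonnegative \emph{gain}, which is known once $\vy_t$ is known.

\medskip\noindent\textbf{Flipping a probe $i$.}
The probe carries a sign $\sigma_i$, initially $+1$. Choose $\eta\in[\gamma,2\gamma]$ with $\eta-\beta\eta^2|y_{t,i}|=\gamma$, which is possible by the intermediate value theorem. Use \eqref{eq:loss} with $q=\sigma_i\eta$ and $z=x_{t,i}$, and then reverse $\sigma_i$. The gain is $\gamma|y_{t,i}|/8$.

\medskip\noindent\textbf{Tracking a coordinate $l\in\{1,2\}$ in episode $n$.}
Let $\phi=g_l(x_{t,l}-\theta_{l,n})$, and use \eqref{eq:loss} with $q=g_l\zeta$ and $z=\theta_{l,n}$. If $|y_{t,l}|\le1/2$, then $\zeta=\xi_{l,n}$ and the gain is $\phi^2/2$. Otherwise $\zeta=\operatorname{sign}(y_{t,l})$ and the gain is $\varepsilon$.

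\subsection{Covering the Experts}

Call an expert \emph{old} if it is carried over from the previous episode. Let $\vw$, $a$, $B$ and $A=aI+B$ be its state at the start of the current episode. Its \emph{stiffness} and its \emph{memories} are
\[
W=2a+\frac{4\tr B}{m},\qquad M_l=\frac{A_{ll}}{g_l^2}\quad(l=1,2).
\]
A probe $i$ is \emph{soft} for the expert if $B_{ii}\le4\tr(B)/m$. By Markov's inequality, at least $3m/4$ probes are soft. The pair $(i,\text{keep})$ \emph{covers} the expert if $|w_i|\ge\gamma/(2W)$. The pair $(i,\text{flip})$ covers it if $i$ is soft and $|w_i|<\gamma/(2W)$.

All old experts can be covered by at most $k$ pairs with distinct probes. Indeed, while fewer than $k\le m/4$ probes have been used, each expert is covered by at least $m/2$ of the at most $2m$ pairs with an unused probe. Some such pair therefore covers a quarter of the uncovered experts, and $N(3/4)^k<1$. Algorithm~\ref{alg:adversary} describes an episode.

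\begin{algorithm}[t]
\caption{One Episode of the Adversary}
\label{alg:adversary}
\begin{algorithmic}[1]
\State Choose at most $k$ pairs with distinct probes that cover all old experts. Let $F$ be the set of these probes.
\State \emph{Covering phase:} flip, one per round, each probe whose pair says ``flip''.
\State \emph{Decision round:} given $\vy_t$, make the move of largest gain among all flips and both tracking moves.
\State Make the remaining tracking moves, so that coordinates $1$ and $2$ are each tracked exactly once.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

This section proves Theorem~\ref{thm:main}. The other proofs are in Appendix~\ref{app:proofs}.

\subsection{The Structure of the Iterates}

For a round with $\vh_t=h\ve_i$ and $|h|\le1$, define
\[
c=\beta h^2,\qquad b=c\,y_{t,i}-h .
\]
An expert at $\vw$ sees the gradient $\nabla_t=(cw_i-b)\ve_i=h\bigl(1+\beta h(w_i-y_{t,i})\bigr)\ve_i$. As $|w_i-y_{t,i}|\le4$,
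\begin{equation}
\label{eq:grad}
\tfrac78|h|\le\norm{\nabla_t}_2\le\tfrac98|h|,\qquad \kappa\norm{\nabla_t}_2^2\le c .
\end{equation}
If all rounds have this form, $A$ is diagonal. The entry $A_{ii}$ can increase only in a round on coordinate $i$, and then by at most $c$. With the updated $A$, such a round consists of the two steps
\begin{equation}
\label{eq:update}
w_i\leftarrow\Bigl(1-\frac{c}{A_{ii}}\Bigr)w_i+\frac{b}{A_{ii}},
\qquad\text{then}\qquad
w_j\leftarrow\frac{A_{jj}}{A_{jj}+\mu}\,w_j\ \text{ for all }j .
\end{equation}
Here $\mu\ge0$ is the Lagrange multiplier of the projection. If $\mu>0$, the new iterate has norm $2$, and we call the projection \emph{active}.

\begin{lemma}
\label{lem:weights}
Suppose all rounds so far have the above form, and let $(b_1,c_1),\dots,(b_p,c_p)$ correspond, in order, to those on coordinate $i$. For every expert, before and after each projection, there are weights with
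\[
w_i=\sum_{j=1}^p\omega_jb_j,\qquad 0\le\omega_1\le\dots\le\omega_p\le\frac1{A_{ii}},\qquad\sum_{j=1}^p\omega_jc_j\le1 .
\]
\end{lemma}

\begin{proof}
When the expert starts, take all weights to be zero. A decrease of $A_{ii}$ preserves the claim. So does a projection, which multiplies all weights by one factor in $(0,1]$. Now consider a step on coordinate $i$ that changes $A_{ii}$ from $A^-$ to $A^+\le A^-+c$. It multiplies the old weights by $1-c/A^+\ge0$ and appends the weight $1/A^+$. The old weights are then at most $(A^+-c)/(A^+A^-)\le1/A^+$, and the new value of $\sum_j\omega_jc_j$ is at most $(1-c/A^+)+c/A^+=1$.
\end{proof}

\begin{lemma}
\label{lem:gain}
In every round, $\vh_t=\nabla f_t(\vx_t)$, and the expected regret given the past is at least the gain. For every expert and every probe $i$, before and after each projection,
\begin{equation}
\label{eq:orthant}
0\le\sigma_iw_i\le\gamma .
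\end{equation}
\end{lemma}

\begin{proof}
We use induction on the rounds. Consider a flip of $i$, with $\sigma_i$ the sign before the flip. By \eqref{eq:orthant}, $\sigma_iy_{t,i}\ge0$. Also $x_{t,i}=\chi y_{t,i}$ for some $\chi\in[1/4,1]$. The gradient is $\sigma_i\eta\ve_i$, and its inner product with $\vy_t-\vx_t$ is nonnegative, so it is not corrected. The regret is $\ln(1+\eta|x_{t,i}|)\ge\gamma|y_{t,i}|/8$. The choice of $\eta$ gives $b=-\sigma_i\gamma$. Thus the values $b_j$ on a probe alternate between $\gamma$ and $-\gamma$, and the last one has the updated sign. With the monotone weights of Lemma~\ref{lem:weights}, their sum has this sign or vanishes, and has magnitude at most $\gamma/A_{ii}\le\gamma$.

Consider a tracking move, whose regret is $-\ln(1-\zeta\phi)$. If $|y_{t,l}|\le1/2$, then $x_{t,l}=y_{t,l}$ and there is no correction. The sign $\xi_{l,n}$ has not been used before, so the expected regret is $-\frac12\ln(1-\phi^2)\ge\phi^2/2$. If $|y_{t,l}|>1/2$, the derivative has the sign of $y_{t,l}-x_{t,l}$, so again there is no correction. The regret is then at least $\zeta\phi\ge g_l/4\ge\varepsilon$.
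\end{proof}

The next lemma uses the fact that an expert forgets all directions at the same rate.

\begin{lemma}
\label{lem:memory}
Every old expert satisfies $M_1\ge W$, $M_2\ge W$ and $\min_{l}L_l/M_l\le2W_*/W$.
\end{lemma}

\begin{proof}
We have $B=\kappa\sum_s\pi_s\nabla_s\nabla_s^\top$, where the products of discount factors $\pi_s\le1$ are nondecreasing in $s$. A tracking move on $l$ has $h=g_l\zeta/(1-\zeta\phi)$ with $|\phi|\le1/2$, so $\norm{\nabla_s}_2\ge\frac7{12}g_l$ by \eqref{eq:grad}. Every round has $\norm{\nabla_s}_2\le\frac98$, and $(\frac98)^2\le4(\frac7{12})^2$. Hence an episode contributes to $\tr B$ at most $8k/g_l^2$ times what the next episode contributes to $B_{ll}$. The most recent episode contributes at most $2k\kappa(\frac98)^2\le k$. Since $a\ge1$,
\[
\tr B\le8kB_{ll}/g_l^2+k\le8kM_l\qquad(l=1,2).
\]
Combining this with $a\le g_l^2M_l$ and $m\ge64k$ gives
\[
W\le2g_l^2M_l+\frac{32kM_l}{m}\le M_l
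\qquad\text{and}\qquad
W\le\frac{M_2}{2m^2}+\frac{32kM_1}{m}.
\]
By the second inequality, $M_2\ge m^2W$ or $M_1\ge mW/(64k)$. Finally, $L_2\le2m^2W_*$ and $L_1\le2mW_*/(64k)$.
\end{proof}

\subsection{Stiff Experts Cannot Track}

Let $r_n$ be the total gain of episode $n$. Call episode $n$ \emph{good} if, for all $1\le p<n$,
\begin{align}
\sum_{j=n-p}^{n-1}r_j&\le\nu^2p,\label{eq:good1}\\
\Bigl|\sum_{j=n-p}^{n-1}\xi_{l,j}\Bigr|&\le sp+\frac2s\qquad\text{for }l\in\{1,2\}\text{ and }s\in\{\nu,\,2^{-9}g_l\}.\label{eq:good2}
\end{align}

\begin{lemma}
\label{lem:track}
At the start of a good episode, every old expert satisfies, for $l=1,2$,
\begin{equation}
\label{eq:track}
g_l|w_l|\le\varepsilon\min\Bigl\{1,\frac{\beta L_l}{M_l}\Bigr\}+\frac\varepsilon8+\frac{2^{13}}{\varepsilon M_l}.
\end{equation}
Moreover, $|w_l|\ge1$ implies $A_{ll}\le2^{11}$.
\end{lemma}

\begin{proof}
Fix $l$ and drop it from $g_l,\theta_{l,j},\xi_{l,j}$. Consider the tracking move of episode $j$. From $h=g\zeta/(1-\zeta\phi)$ and $|\phi|\le1/2$, we get $g^2/72\le c_j\le g^2/8$ and $|c_j-\beta g^2|\le6\beta g^2|\phi|$. Let $\hat c_j$ stand for either $c_j$ or $\beta g^2$. Then
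\[
b_j-\hat c_j\theta_j+g\xi_j=c_j(y_{t,l}-\theta_j)+(c_j-\hat c_j)\theta_j+(g\xi_j-h).
\]
If $|y_{t,l}|\le1/2$, the three terms have magnitudes at most $g|\phi|/8$, $g|\phi|/8$ and $2g|\phi|$. In this case $3|\phi|\le\nu+9\phi^2/(4\nu)$ and $\phi^2\le2r_j$. If $|y_{t,l}|>1/2$, the magnitudes are at most $g/7$, $g/16$ and $3g$, and $r_j\ge\varepsilon\ge\nu$. In both cases,
\begin{equation}
\label{eq:decomp}
|b_j-\hat c_j\theta_j+g\xi_j|\le g\,(\nu+5r_j/\nu).
\end{equation}

Let $n$ be the good episode, and let $\omega_1,\dots,\omega_{n-1}$ be the weights of Lemma~\ref{lem:weights} for coordinate $l$. They satisfy $\sum_j\omega_j\le72/g^2$. Suppose that $|\sum_{j=n-p}^{n-1}z_j|\le s'p+C'$ for all $p$, where $s',C'\ge0$. Since the weights are nondecreasing, summation by parts gives
\begin{equation}
\label{eq:abel}
g^2\Bigl|\sum_j\omega_jz_j\Bigr|\le g^2\Bigl(s'\sum_j\omega_j+C'\omega_{n-1}\Bigr)\le72s'+\frac{C'}{M_l}.
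\end{equation}
Take $z_j=(b_j-\hat c_j\theta_j)/g$. By \eqref{eq:good1}, \eqref{eq:good2} and \eqref{eq:decomp}, we may use $s'=s+6\nu$ and $C'=2/s$. Thus
\[
g|w_l|\le\Bigl|g\sum_j\omega_j\hat c_j\theta_j\Bigr|+72(s+6\nu)+\frac{2}{sM_l}.
\]
With $\hat c_j=c_j$, the first term is at most $\varepsilon$, because $\sum_j\omega_jc_j\le1$. With $\hat c_j=\beta g^2$, it is at most $\varepsilon\beta L_l/M_l$. This follows from \eqref{eq:abel} with $s'=0$, since any sum of consecutive values $g\theta_j$ has magnitude at most $\varepsilon L_l$.

Choosing $s=\nu$ gives \eqref{eq:track}, as $504\nu\le\varepsilon/8$. Choosing $s=2^{-9}g$, dividing by $g$ and using $\varepsilon/g\le1/4$ gives $|w_l|\le\frac12+2^{10}/A_{ll}$. This proves the last claim.
\end{proof}

\subsection{The Probes Expose Every Expert}

Call an old expert \emph{heavy} if, in the decision round, its probe coordinates have Euclidean norm at least $1$. Otherwise call it \emph{light}.

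\begin{lemma}
\label{lem:expose}
In the decision round of a good episode, every light expert has $|w_i|\ge\gamma/(4W)$ for some $i\in F$.
\end{lemma}

\begin{proof}
Let $i$ be the probe of a chosen pair that covers the expert. For a ``keep'' pair, $|w_i|\ge\gamma/(2W)$ at the start of the episode. For a ``flip'' pair, $|w_i|<\gamma/(2W)$ just before the flip, because projections only shrink coordinates. Softness and $c\le1\le a$ show that the updated $A_{ii}$ is at most $W$. By \eqref{eq:update}, the flip then produces $|w_i|\ge\gamma/(2W)$ before its projection. In both cases, only projections change $w_i$ from then until the decision round. It suffices to show that they shrink it by a factor of at most $2$ in total.

Suppose some projection in the covering phase is active, and consider the iterate just after the last one. If $|w_1|<1$ and $|w_2|<1$, the probes carry squared norm more than $2$. By \eqref{eq:orthant}, those in $F$ carry at most $k\gamma^2\le1$. The other probes do not change again before the decision round, so the expert would be heavy.

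Hence $|w_l|\ge1$ for some $l\in\{1,2\}$. During the covering phase, $|w_l|$ and $A_{ll}$ do not increase. So $|w_l|\ge1$ at all earlier times of the phase, and Lemma~\ref{lem:track} gives $A_{ll}\le2^{11}$ throughout. Before any active projection of the phase, the squared norm is at most $4+\gamma^2$ by \eqref{eq:orthant}, and after it the squared norm is $4$. No coordinate grows in magnitude, and the square of coordinate $l$ drops by at least $(1+\mu/A_{ll})^2-1\ge2\mu/A_{ll}$. It follows that $\mu\le2^{10}\gamma^2=1/(4k)$. As $A_{ii}\ge1$, the at most $k$ projections multiply $w_i$ by at least $(1+1/(4k))^{-k}\ge1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that every good episode has gain at least
\[
\delta=\frac{\gamma^2}{32kW_*}=\frac{2^{-35}\varepsilon^2}{k^2}.
\]
Let $\vy=\sum_e\lambda_e\vw^e$ be the convex combination output in the decision round, and let $\tau$ be the largest value of $|y_i|$ over the probes. If $\tau\ge\gamma/(4kW_*)$, some flip has gain at least $\delta$. Assume therefore that $\tau<\gamma/(4kW_*)$.

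By \eqref{eq:orthant}, there is no cancellation on the probes: $|y_i|=\sum_e\lambda_e|w^e_i|$. Summing this over all probes, and separately over $F$ with Lemma~\ref{lem:expose}, we obtain
\begin{equation}
\label{eq:mixture}
\sum_{e\text{ heavy}}\lambda_e\le m\tau\le\frac{\varepsilon}{16},
\qquad
\sum_{e\text{ light}}\frac{\lambda_e}{W_e}\le\frac{4k\tau}{\gamma}\le\frac1{W_*}.
\end{equation}
Experts started in this episode have $w_1=w_2=0$. Heavy experts have $g_1|w_1|+g_2|w_2|\le2$. For a light expert, the covering phase has only shrunk $w_1$ and $w_2$, so Lemmas~\ref{lem:memory} and~\ref{lem:track} give
\[
g_1|w_1|+g_2|w_2|\le\varepsilon\Bigl(1+\frac{2\beta W_*}{W}\Bigr)+\frac\varepsilon4+\frac{2^{14}}{\varepsilon W}=\frac{5\varepsilon}4+\frac\varepsilon8\cdot\frac{W_*}{W}.
\]
Averaging with \eqref{eq:mixture} yields $g_1|y_1|+g_2|y_2|\le3\varepsilon/2$. Thus $g_l|y_l|\le3\varepsilon/4$ for some $l$. For this $l$ we have $|y_l|\le1/2$ and $|\phi|\ge\varepsilon/4$, so its tracking move has gain at least $\varepsilon^2/32\ge\delta$.

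It remains to count the good episodes. If $S_p$ is a sum of $p$ independent uniform signs, then $\exp(2sS_p-2s^2p)$ is a supermartingale. By Ville's inequality, the probability that $S_p>sp+2/s$ for some $p$ is at most $\exp(-4)$. A union bound over two signs, two coordinates and two slopes shows that each episode satisfies \eqref{eq:good2} with probability at least $3/4$.

Let $\Gamma=\sum_nr_n$. At most $\Gamma/\nu^2$ episodes violate \eqref{eq:good1}. To see this, take the last violating episode $n$ and a violating length $p$. Charge the $p$ episodes $n-p+1,\dots,n$ to the window $[n-p,n-1]$, whose gain exceeds $\nu^2p$. Repeat among the episodes up to $n-p$. The windows obtained are disjoint, which proves the count.

At most $\Gamma/\delta$ episodes are good, and $\delta\le\nu^2$. Hence at most $2\Gamma/\delta$ episodes satisfy \eqref{eq:good2}, and $\E[\Gamma]\ge3K\delta/8$. Since $T\ge m^4\ge2k$, we have $K\ge T/(4k)$. By Lemma~\ref{lem:gain},
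\[
\E[\DReg_T(\vu_{1:T})]\ge\E[\Gamma]\ge\frac{3T}{32k}\cdot\frac{2^{-41}}{k^2}\Bigl(\frac{mP}{T}\Bigr)^{2/3}\ge2^{-45}k^{-3}m^{2/3}T^{1/3}P^{2/3}.
\]
Some realization of the signs attains this value, and every realization has $P_T\le P$. \qed

\section{Conclusion}

We have determined how far two parts of the framework of \citet{wang2026a} can be improved. The trade-off between average variance and switches improves by a factor of exactly two. The factor $d^{2/3}$ for exp-concave losses cannot be improved by any Newton ensemble of polynomial width, whatever its meta-algorithm. A learner that attains $d^{1/3}$ must therefore leave this class. Our lower bound does not cover forgetting at direction-dependent rates, non-convex combinations, or experts started at the current output of the ensemble. We do not know whether the last of these changes alone suffices.

\appendix
\section{Proofs}
\label{app:proofs}

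\subsection{Proof of Theorem~\ref{thm:sharp}}

\noindent\textbf{Part (a).}
If $P_T=0$, take $\vV_t=\vu_t$. Otherwise let $\Delta_t=\norm{\vu_t-\vu_{t-1}}_2$, and for a small $\iota>0$ set
\[
q_t=\frac{(\Delta_t+\iota)P_T}{T\varepsilon^2}\quad(2\le t\le T),\qquad Q=\operatorname{diag}(q_2,\dots,q_T),\qquad \bar q=\frac1T\sum_{t=2}^Tq_t .
\]
Let $D\in\R^{(T-1)\times T}$ be the difference matrix, $(D\vz)_t=z_t-z_{t-1}$, and let $X=Q^{-1/2}D$. Draw a set of rows $S\subseteq\{2,\dots,T\}$ with probability proportional to $\det(X_SX_S^\top)$. Let $\Pi_S$ be the orthogonal projection onto $\ker X_S$, the space of sequences that do not switch at any $t\in S$. We use the identity
\begin{equation}
\label{eq:dpp}
\E[\Pi_S]=(I+X^\top X)^{-1}.
\end{equation}
It is known from determinantal sampling \citep{mutny2020} and random spanning forests \citep{pilavci2021}, and we recall a proof. Expansion into principal minors gives $\det(I+X^\top X)=\sum_S\det(X_SX_S^\top)$. Appending a row $\vz^\top$ to $X$ gives
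\[
\det(I+X^\top X+\vz\vz^\top)=\sum_S\det(X_SX_S^\top)\bigl(1+\norm{\Pi_S\vz}_2^2\bigr).
\]
The left side equals $\det(I+X^\top X)\bigl(1+\vz^\top(I+X^\top X)^{-1}\vz\bigr)$, which proves \eqref{eq:dpp}.

Let $U\in\R^{T\times d}$ have rows $\vu_t$, and let $\vV_t$ be the rows of
\[
V=\Pi_S(I+X^\top X)U .
\]
By \eqref{eq:dpp}, $\E[V]=U$ and $\E\norm{V}_F^2=\tr\bigl(U^\top(I+X^\top X)U\bigr)$. The total variance is therefore $\norm{XU}_F^2=\sum_t\Delta_t^2/q_t\le T\varepsilon^2$. Since $J(\vV_{1:T})\le\tr\Pi_S-1$,
\[
\E[J(\vV_{1:T})]\le\tr\bigl((I+X^\top X)^{-1}\bigr)-1=\tr\bigl((I+XX^\top)^{-1}\bigr)=\tr\bigl(Q(Q+DD^\top)^{-1}\bigr).
\]

To bound this trace, let $\Lambda_j$ be the Laplacian of the cycle on $jT$ vertices, $j\ge2$. Let $Q_j$ be diagonal, with the pattern $(0,q_2,\dots,q_T)$ repeated $j$ times. The matrix $Q_j+\Lambda_j$ is positive definite, and deleting the vertices of weight zero leaves $j$ diagonal blocks equal to $Q+DD^\top$. The inverse of a principal submatrix is dominated by the corresponding submatrix of the inverse. Hence
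\[
j\tr\bigl(Q(Q+DD^\top)^{-1}\bigr)\le\tr\bigl(Q_j(Q_j+\Lambda_j)^{-1}\bigr)=jT-\tr\bigl(\Lambda_j(Q_j+\Lambda_j)^{-1}\bigr).
\]
The right side is concave in $Q_j$, by operator convexity of the inverse, and it is invariant under rotations of the cycle. So it does not decrease when $Q_j$ is replaced by its rotational average $\bar qI$. The eigenvalues of $\Lambda_j$ are $2-2\cos(2\pi s/(jT))$ for $0\le s<jT$. Dividing by $j$ and letting $j\to\infty$ gives
\[
\E[J(\vV_{1:T})]\le\frac{T}{2\pi}\int_0^{2\pi}\frac{\bar q\,dx}{\bar q+2-2\cos x}=T\sqrt{\frac{\bar q}{\bar q+4}} .
\]
As $\iota\to0$, we have $\bar q\to P_T^2/(T\varepsilon)^2>0$, and the right side tends to a value strictly below $P_T/(2\varepsilon)$. A small enough $\iota$ proves (a).

\medskip\noindent\textbf{Part (b).}
We follow the reduction of \citet{wang2026a}. Smoothness and unbiasedness give $\sum_t\E[\ell_t(\vV_t)-\ell_t(\vu_t)]\le HT\varepsilon^2/2$. Applying the hypothesis to each realization of $\vV_{1:T}$ then bounds the dynamic regret by $C+CP_T/(2\varepsilon)+HT\varepsilon^2/2$. Taking the infimum over $\varepsilon>0$ proves (b).

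\medskip\noindent\textbf{Part (c).}
A smaller constant in (a) would give a smaller constant in (b), so it suffices to treat (b). We use a new orthogonal direction in each round, in the spirit of \citet{abernethy2008}. Let $d=T$, $\rho\in(0,1)$ and $z=(1+\rho)/(1-\rho)$. Take $\ell_t(\vy)=\norm{\vy-z\ve_t}_2^2$ and $\vy_t=\mathbf 0$. For every interval $\mathcal I$ and every $\vv$,
\[
\sum_{t\in\mathcal I}[\ell_t(\mathbf 0)-\ell_t(\vv)]\le2z\sqrt{|\mathcal I|}\,\norm{\vv}_2-|\mathcal I|\norm{\vv}_2^2\le z^2 .
\]
So the hypothesis of (b) holds with $H=2$ and $C=z^2$. Let $\vu_t$ have entries $u_{t,s}=\rho^{|t-s|}$. Summing geometric series gives
\[
\norm{\vu_t}_2^2\le\frac{1+\rho^2}{1-\rho^2}=\frac z2+\frac1{2z},\qquad \Delta_t^2\le\frac{2(1-\rho)^2}{1-\rho^2}=\frac2z .
\]
The dynamic regret is $\sum_t(2z-\norm{\vu_t}_2^2)\ge T\bigl(\frac32z-\frac1{2z}\bigr)$, while $(C^2HTP_T^2/4)^{1/3}\le Tz$. Letting $T\to\infty$ and then $z\to\infty$ proves (c). \qed

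\subsection{Proof of Corollary~\ref{cor:rate}}

The lower bound follows from Theorem~\ref{thm:main}, since $m\ge\frac12\min\{d,(T/P)^{1/4}\}$ and $k=\gO(\log T)$.

If $T/P\ge d^4$, use IRESET-ONS. By Theorem~4 of \citet{wang2026a}, its dynamic regret is $\widetilde{\gO}(d+d^{2/3}T^{1/3}P^{2/3})$, and the second term dominates in this range. If $T/P<d^4$, use one expert with $\kappa=0$ and $a_t=\sqrt{T/P}$. This is projected gradient descent with step size $\sqrt{P/T}$, whose dynamic regret on the surrogates is $\gO(\sqrt{TP})$ for $P\ge1$ \citep{zinkevich2003}. The inequality $f_t(\vx_t)-f_t(\vu)\le\ell_t(\vy_t)-\ell_t(\vu)$ for $\vu\in\X$ \citep[Section~4.2]{wang2026a} transfers this bound to the original losses. \qed

\subsection{Ensembles on the Original Losses}
\label{app:direct}

Suppose the feasible set is $\Y$, the ensemble plays $\vy_t$, and the experts use $\nabla_t=\nabla f_t(\vw_t)$. Keep Algorithm~\ref{alg:adversary} and replace the two moves as follows.
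\begin{itemize}
\item A flip uses $f_t(\vy)=\sigma_i\gamma y_i+\frac\beta2\gamma^2y_i^2$, with the same gain as before.
\item A tracking move uses $f_t(\vy)=\xi_{l,n}\phi(\vy)+\frac\beta2\phi(\vy)^2$, where $\phi(\vy)=g_l(y_l-\theta_{l,n})$. Its gain is $\frac\beta2\phi(\vy_t)^2$.
\end{itemize}
These losses are $1$-Lipschitz and $\frac1{64}$-exp-concave on $\Y$. An expert again sees the gradient $(cw_i-b)\ve_i$ with $c=\beta h^2$. For a flip, $h=\sigma_i\gamma$ and $b=-\sigma_i\gamma$. For a tracking move, $h=g_l\xi_{l,n}$ and $b=c\theta_{l,n}-g_l\xi_{l,n}$.

Thus \eqref{eq:grad}, \eqref{eq:update} and \eqref{eq:orthant} hold, each gain is at most the expected regret, and the left side of \eqref{eq:decomp} is zero. Lemmas~\ref{lem:weights}, \ref{lem:memory}, \ref{lem:track} and~\ref{lem:expose} follow as before. In the proof of Theorem~\ref{thm:main}, the tracking gain $\varepsilon^2/32$ becomes $2^{-10}\varepsilon^2$, which still exceeds $\delta$. The same lower bound follows. \qed

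\end{document}
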